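# An optimal certificate for zero-order convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many values of a convex function in $d$ variables are needed to prove that its minimum is as large as claimed, up to an error $\epsilon$. For Lipschitz functions on the ball the answer is $\Theta(d\log(1+\min\{d,1/\epsilon\}))$, whereas finding the minimum is known to take about $d\min\{d,1/\epsilon^2\}$ values. On any convex body, $d\log_2 d+19d$ values suffice at every accuracy, and polylogarithmically many bits of each value are enough. The proofs use a quantitative splitting lemma for subgradients and a multi-scale family of perturbations of a single convex function.

## 1 Introduction

Finitely many values of a convex function easily bound its minimum from above. A bound from below is harder, since the function may have a deep valley that no sample detects. Hazan and Li [HL16] met this problem in bandit convex optimization. They introduced the *minimal extension* of a set of samples and its *lower convex envelope* (LCE), which lies below every convex function consistent with the samples. Their algorithm restarts once the envelopes prove that every remaining point is bad.

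These envelopes are fitted to grids of exponential size. It is natural to ask how many samples such a proof requires:

> If the sample points may be chosen with knowledge of the function, how many are needed for the minimum of the LCE to be within $\epsilon$ of the true minimum?

This is the certificate, or nondeterministic, complexity of convex minimization from function values. The simple bounds are $\Omega(d)$ and $O(d\min\{d,\epsilon^{-2}\})$, and the latter is nearly tight for algorithms [Ker26, ZZQL26]. Neither is the right answer for certificates. We prove the following:

1. Every $1$-Lipschitz convex function on the unit ball has a certificate with $O(d\log(1+\min\{d,1/\epsilon\}))$ points. Every bounded convex function on any convex body has one with at most $d\log_2d+19d$ points, for every $\epsilon>0$.
2. The first bound is optimal up to a constant factor for all $d$ and $\epsilon\le1/2$. In particular, some functions have no certificate of linear size.
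3. The certificates remain valid when each value is known only to $O(\log(2d)\log(d/\epsilon))$ bits.

The saving concerns the minimum *value*. Certifying the *location* of the minimizer takes $\Omega(d^2)$ values, even for the Euclidean norm.

**What remains open?** Our certificates depend on the function, so they do not yield a regret bound. They tolerate errors of size $(\epsilon/d)^{O(\log 2d)}$, and we do not know whether inverse polynomial errors can be tolerated by a certificate of the same size.

### 1.1 Prior work

Certificates made of subgradients are well understood. For unconstrained problems $d+1$ subgradients suffice, by Carathéodory's theorem. See [NOR10] for accuracy certificates and [BCC+17] for the connection to Helly numbers. Certificates made of values have been studied for Lipschitz functions without convexity [BCG21] and for graph cuts [Lee26], and the quadratic certificate for submodular functions is discussed in [CLSW17]. For general convex functions we know of no earlier bounds beyond the simple ones above.

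For *finding* a minimum from exact values, Kerger [Ker26] proved an $\Omega(d^2/\log d)$ deterministic lower bound at accuracy $\Theta(d^{-1/2})$. Zhang, Zhang, Qi and Lin [ZZQL26] proved a randomized lower bound of order $d\min\{d,\epsilon^{-2}\}$, up to logarithms. These bounds do not apply to certificates.

Our upper bound borrows its halving scheme from a theorem of Dobbins [Dob15]; see also [BCD+14]. A special case says that every point of a $2k$-dimensional polytope is the midpoint of two points in $k$-dimensional faces. Our splitting lemma is a counterpart for convex functions, with a polynomial bound on the scale, and it adapts the symmetry argument behind that case. Lemma 4.1 is a quantitative version of the classical fact that two-dimensional subdifferentials occur only in codimension two [AK52]. We also use the Brøndsted–Rockafellar argument and Maurey's sampling argument.

In the lower bound, counting the dimension of a space of invisible perturbations is related to the cut dimension method of [GPRW20]. Hiding a random direction from all queries is a standard device, used for example in [SF11].

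### 1.2 Paper structure

Section 2 contains definitions. Section 3 explains why the usual approach needs quadratically many values. Section 4 proves a geometric fact about approximate subgradients, which leads to the splitting lemma in Section 5. Section 6 gives the construction and the main theorems, and Section 7 proves the remaining lemmas.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $\mathbb B=\mathbb B(0,1)$. The letters $c,c_0,C$ denote positive absolute constants. For a convex function $g$, the set of $\tau$-subgradients at $u$ is
$$\partial_\tau g(u)=\{s:\ g(w)\ge g(u)+\langle s,w-u\rangle-\tau\ \text{ for all }w\},$$
and $\partial g=\partial_0g$. John's theorem says that a convex body in $\mathbb R^n$ contains an ellipsoid whose dilation by $n$ about its center contains the body.

**Definition 2.1 (Minimal extension and LCE [HL16]).** Let $\mathcal K\subset\mathbb R^d$ be a convex body, $X\subset\mathcal K$ a finite set, $v:X\to\mathbb R$, and $\sigma\ge0$. For $x\in X$ put
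$$P_x=\{h:\ \langle h,y-x\rangle\le v(y)-v(x)+2\sigma\ \text{ for all }y\in X\}.$$
The minimal extension of $(X,v,\sigma)$ is
$$\tilde f_{\min}(w)=\max_{x\in X}\ \inf_{h\in P_x}\ \{v(x)-\sigma+\langle h,w-x\rangle\}.$$
The LCE is the largest convex minorant of $\tilde f_{\min}$ on $\mathcal K$.

The two functions have the same infimum on $\mathcal K$, and both commute with affine changes of coordinates.

Every convex $G:\mathcal K\to\mathbb R$ with $|G-v|\le\sigma$ on $X$ satisfies $G\ge\tilde f_{\min}$. Indeed, on the finite set $X\cup\{w\}$ the function $G$ agrees with a maximum of finitely many affine functions, and a subgradient of this maximum at $x$ belongs to $P_x$.

**Definition 2.2 (Certificate).** A finite set $X\subset\mathcal K$ is an *$\epsilon$-certificate* for a convex $F:\mathcal K\to\mathbb R$ if every convex function on $\mathcal K$ that equals $F$ on $X$ is at least $\inf F-\epsilon$ everywhere.

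The certificate has *tolerance $\sigma$* if the following stronger property holds. For every $v$ with $|v-F|\le\sigma$ on $X$, the LCE of $(X,v,\sigma)$ is at least $\inf F-\epsilon$ on $\mathcal K$.

Let $N(d,\epsilon)$ be the least $N$ such that every $1$-Lipschitz convex function on $\mathbb B\subset\mathbb R^d$ has an $\epsilon$-certificate with at most $N$ points.

### 2.1 Set functions and random signs

This subsection is used only for the lower bound. For an ordering $\pi$ of $[n]$, let $\pi[j]$ be the set of its first $j$ elements. For $G:2^{[n]}\to\mathbb R$ with $G(\emptyset)=0$, let $\nabla_\pi G$ be the vector whose coordinate $\pi(j)$ is $G(\pi[j])-G(\pi[j-1])$.

The *Lovász extension* is $\hat G(x)=\langle\nabla_\pi G,x\rangle$, where $\pi$ is any ordering that lists the coordinates of $x$ in non-increasing order. It is linear in $G$. The first and second differences of $G$ are
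$$G(S+i)-G(S),\qquad G(S+i+j)-G(S+i)-G(S+j)+G(S),$$
for distinct $i,j\notin S$. The function $G$ is *submodular* if all its second differences are nonpositive.

**Theorem 2.3 ([Edm70, Lov83]).** If $G$ is submodular, then $\hat G(x)=\max_\pi\langle\nabla_\pi G,x\rangle$ for all $x\in\mathbb R^n$.

We also need a standard estimate.

**Lemma 2.4 (Sections of the cube).** If a subspace $V\subset\mathbb R^D$ has codimension at most $D/50$, and $\xi$ is uniform in $\{\pm1\}^D$, then
$$\mathbb E\max_{z\in V\cap[-1,1]^D}\langle z,\xi\rangle\ge D/4.$$

*Proof.* By duality the maximum equals $\min_{y\in V^\perp}\|\xi-y\|_1$. With the convention $\operatorname{sgn}0=-1$, we have $\|\xi-y\|_1\ge(D-\langle\xi,\operatorname{sgn}y\rangle)/2$.

The sign vectors of $V^\perp$ have VC dimension at most $\dim V^\perp$. By Sauer's lemma there are at most $(50e)^{D/50}\le e^{D/10}$ of them. The sub-Gaussian maximal inequality now gives $\mathbb E\max_y\langle\xi,\operatorname{sgn}y\rangle\le\sqrt{2D\cdot D/10}<D/2$. ∎

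## 3 The insufficiency of finite differences

Suppose the minimizer is an interior point. The natural certificate takes $d+1$ nearby gradients whose convex hull nearly contains zero, and estimates each from $d+2$ values. For Lipschitz functions, sampling reduces the number of gradients to $O(\epsilon^{-2})$. This gives $O(d\min\{d,\epsilon^{-2}\})$ values.

Another approach is to trap the minimizer in a small region, as the ellipsoid method does. A rank reduction argument, familiar from semidefinite programming, shows that this cannot be done cheaply.

**Proposition 3.1.** If $X\subset\mathbb R^d$ has fewer than $d(d+1)/2$ points, then some nonnegative convex function equals $|x|$ on $X$ and vanishes on a line through the origin.

*Proof.* Some nonzero symmetric matrix $M$ satisfies $x^\top Mx=0$ on $X$. Multiply it by a scalar so that its least eigenvalue is $-1$, and take $\sqrt{x^\top(I+M)x}$. ∎

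To go below $d^2$, we let different gradients share their sample points. There are two difficulties.

1. Near a kink, close points have very different gradients. They can share samples only in directions along which the function is nearly affine.
2. A general convex function has no exact face structure, and we need an explicit scale at which it is nearly affine.

The splitting lemma handles both. It replaces one subgradient by two, at points where the function is nearly affine in half of the directions. We sample those directions once and recurse in the other half, at a smaller scale. Each level doubles the number of subproblems and halves their dimension, so it costs $O(d)$ values.

## 4 Geometry of approximate subgradients

A closed curve may have to cross the kinks of a convex function. The next lemma shows that it can avoid the two-dimensional ones.

**Lemma 4.1 (Avoiding two-dimensional kinks).** Let $n\ge2$, and let $g:\mathbb R^n\to\mathbb R$ be convex with $0\le g\le8$ on $2\mathbb B$. Let $b,\beta\in(0,1]$ and $0<\tau\le c\,b^2\beta^4n^{-7}$. Then there is a curve $u(\omega)=u_1\cos\omega+u_2\sin\omega$ in $b\mathbb B$ such that no set $\partial_\tau g(u(\omega))$ contains a two-dimensional disc of radius $\beta$.

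*Proof.* Put $t=19\tau\le1$. For $u\in\mathbb B$, testing at distance one gives $\partial_tg(u)\subset9\mathbb B$. In particular $g$ is $9$-Lipschitz on $\mathbb B$, and
$$\partial_\tau g(u)\subset\partial_tg(u')\qquad\text{for }u,u'\in\mathbb B\text{ with }|u-u'|\le\tau.\tag{1}$$

Call $u\in\mathbb B$ *bad* if $\partial_tg(u)$ contains a two-dimensional disc of radius $\beta$. Call it *$(i,j)$-bad* if the projection of $\partial_tg(u)$ onto the coordinates $i,j$ contains a disc of radius $\beta/n$.

By the Cauchy–Binet formula, an $n\times2$ matrix with orthonormal columns has a $2\times2$ submatrix with determinant at least $1/n$ in absolute value. The singular values of this submatrix are at most $1$, so both are at least $1/n$. Hence every bad point is $(i,j)$-bad for some pair.

Fix $i,j$ and put $\beta'=\beta/(2n)$. Take a $\beta'$-net of size $O(\beta'^{-2})$ in the planar disc of radius $9$. Each $(i,j)$-bad point $u$ can be assigned a net point $z$ such that the projection of $\partial_tg(u)$ contains $\mathbb B(z,\beta')$.

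Suppose $u\ne u'$ are assigned the same $z$ and differ only in coordinates $i,j$. Let $e=(u-u')/|u-u'|$. Choose $s\in\partial_tg(u)$ and $s'\in\partial_tg(u')$ projecting to $z-\beta'e$ and $z+\beta'e$. Adding their defining inequalities gives $\langle s-s',u-u'\rangle\ge-2t$, so $|u-u'|\le t/\beta'$. Thus, in each plane parallel to the $(i,j)$ coordinate plane, the $(i,j)$-bad points have area $O(t^2/\beta'^4)=O(n^4\tau^2/\beta^4)$.

Draw $u_1,u_2$ independently and uniformly from the cube $[-\frac b{2\sqrt n},\frac b{2\sqrt n}]^n$. The curve lies in $b\mathbb B$ and has speed at most $1$.

For fixed $\omega$, one of $|\cos\omega|,|\sin\omega|$ is at least $1/\sqrt2$. Condition on everything except coordinates $i,j$ of the corresponding vector. Then $u(\omega)$ is uniform on a square of area at least $b^2/(2n)$. Summing over pairs, $u(\omega)$ is bad with probability $O(n^7\tau^2/(b^2\beta^4))$.

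A $\tau$-net of angles has $O(1/\tau)$ elements. If $c$ is small enough, then with positive probability none of them gives a bad point. The lemma follows from (1). ∎

## 5 The splitting lemma

**Lemma 5.1 (Splitting).** Let $f:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz, and let $p\in\partial f(x_0)$. Let $r>0$, $\delta\in(0,1]$ and $0<\rho\le c_0\delta^8n^{-11}r$.

Then for $i=1,2$ there are points $x_i\in\mathbb B(x_0,r)$, subgradients $q_i\in\partial f(x_i)$, subspaces $E_i$ of dimension $\max\{1,\lfloor n/2\rfloor\}$, and weights $\lambda_i\ge0$ of sum one, such that:

1. $|\lambda_1q_1+\lambda_2q_2-p|\le\delta$, and $\lambda_1=\lambda_2=1/2$ if $n\ge2$.
2. $f(x_i+e)\le f(x_i)+\langle q_i,e\rangle+\delta\rho$ for all $e\in E_i$ with $|e|\le\rho$.

### 5.1 Proof in one dimension

The interval $[x_0,x_0+r]$ contains at least $2/\delta$ disjoint closed intervals of length $2\rho$. Subgradients are monotone and lie in $[-1,1]$, so on one of these intervals they vary by at most $\delta$. Let $x_1$ be its midpoint and take any $q_1\in\partial f(x_1)$. Then property 2 holds.

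Choose $x_2,q_2$ in the same way to the left of $x_0$. Since $q_2\le p\le q_1$, suitable weights give property 1. ∎

### 5.2 Proof in higher dimensions

Let $n\ge2$. The proof has four steps.

1. We define a closed set $Z$ of slopes for which a tilted copy of $f$ is nearly constant on a disc of dimension $\lfloor n/2\rfloor$.
2. Using Lemma 4.1, we find a connected set $\Gamma$ of slopes with $\Gamma=-\Gamma$.
3. We show that $Z$ and $-Z$ cover $\Gamma$, so they meet in it.
4. We turn the two resulting discs into exact subgradients.

**Step 1.** By translating and rescaling, assume $x_0=0$ and $r=1$. Put
$$k=\lfloor n/2\rfloor,\qquad\eta=\delta/6,\qquad\tau=\eta^2\rho,\qquad\beta=\frac{\tau}{2n\rho}=\frac{\eta^2}{2n},\qquad b=\eta/48.$$
Define
$$\phi(x)=f(x)-f(0)-\langle p,x\rangle+\eta|x|^2,$$
so that $\eta|x|^2\le\phi(x)\le2|x|+|x|^2$.

For $s\in\mathbb R^n$, let $x(s)$ be the minimizer of $\phi-\langle s,\cdot\rangle$, and let $\phi_s$ be this function minus its minimum. Strong convexity gives $\phi_s(x)\ge\eta|x-x(s)|^2$. Hence $Q_s=\{\phi_s\le\tau\}$ is a convex body contained in $\mathbb B(x(s),1/4)$.

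Let $Z$ be the set of $s$ for which $Q_s$ contains a $k$-dimensional disc of radius $\rho$. The function $\phi_s(x)$ is jointly continuous, and the sets $Q_s$ are uniformly bounded for bounded $s$. Taking limits of discs shows that $Z$ is closed.

**Step 2.** Define
$$g(u)=\min_{x-y=u}\{\phi(x)+\phi(y)\}.$$
This function is convex and even, and $0\le g\le\phi$. If $c_0$ is small enough, Lemma 4.1 applies with parameters $b,\beta,2\tau$. Let $u(\omega)$ be its curve, and put
$$\Gamma=\bigcup_\omega\partial g(u(\omega)).$$

The curve is symmetric about the origin and $g$ is even, so $\Gamma=-\Gamma$. The map $\omega\mapsto\partial g(u(\omega))$ on the circle has a compact graph and nonempty convex values. A partition of $\Gamma$ into two nonempty closed sets would therefore induce such a partition of the circle. Hence $\Gamma$ is connected.

Let $s\in\partial g(u)$ with $u$ on the curve. A pair $(x,y)$ attaining $g(u)$ minimizes $\phi(x)+\phi(y)-\langle s,x-y\rangle$ over all pairs, so it equals $(x(s),x(-s))$. Consequently, for every $u'$,
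$$g(u')-g(u)-\langle s,u'-u\rangle=\min_{x-y=u'}\{\phi_s(x)+\phi_{-s}(y)\}.\tag{2}$$
Also $\eta|x(\pm s)|^2\le g(u)\le3b=\eta/16$, and so $Q_{\pm s}\subset\frac12\mathbb B$.

**Step 3.** Suppose that for such an $s$ neither $s$ nor $-s$ is in $Z$. The John ellipsoid of $Q_s$ then has at least $n-k+1$ semi-axes shorter than $\rho$. The projection of $Q_s$ onto their span has diameter at most $2n\rho$. The same holds for $Q_{-s}$.

Since $2(n-k+1)\ge n+2$, the two spans contain a common two-dimensional subspace. Let $\Pi$ be the orthogonal projection onto it. We claim that
$$\phi_{\pm s}(x)\ge\beta\,|\Pi(x-x(\pm s))|-\tau\qquad\text{for all }x.\tag{3}$$

Consider the plus sign; the other case is the same. For $x\in Q_s$ the right side is nonpositive. For $x\notin Q_s$, choose $t\in(0,1)$ with $\phi_s(x(s)+t(x-x(s)))=\tau$. Convexity gives $\phi_s(x)\ge\tau/t$, while $|\Pi(x-x(s))|\le2n\rho/t$. This proves (3).

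By (2), (3) and the triangle inequality,
$$g(u')\ge g(u)+\langle s,u'-u\rangle+\beta|\Pi(u'-u)|-2\tau\qquad\text{for all }u'.$$
So $\partial_{2\tau}g(u)$ contains a two-dimensional disc of radius $\beta$, contrary to the choice of the curve.

The closed sets $Z$ and $-Z$ therefore cover $\Gamma$. By symmetry both meet $\Gamma$. Since $\Gamma$ is connected, there is $s\in\Gamma$ with $s\in Z$ and $-s\in Z$.

**Step 4.** Let $z+(E_1\cap\rho\mathbb B)$ be a $k$-dimensional disc in $Q_s$. Let $x_1$ minimize $\phi_s(x)+\eta|x-z|$. The minimum is at most $\phi_s(z)\le\tau$, so $x_1\in Q_s\subset\frac12\mathbb B$ and $|x_1-z|\le\eta\rho$. The optimality condition gives $q_1\in\partial f(x_1)$ with
$$|q_1-p-s|\le\eta+2\eta|x_1|\le2\eta.$$

For $e\in E_1\cap\rho\mathbb B$, both $z$ and $z+e$ lie in $Q_s$. Hence
$$f(z+e)-f(z)\le\langle p+s,e\rangle+\tau+\eta(|z|^2-|z+e|^2)\le\langle p+s,e\rangle+2\eta\rho.$$
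Replacing $z$ by $x_1$ costs at most $2\eta\rho$, and so does replacing $p+s$ by $q_1$. Since $6\eta=\delta$, property 2 follows.

The same argument for $-s$ gives $x_2,q_2,E_2$ with $|q_2-p+s|\le2\eta$. Averaging the two estimates gives property 1. ∎

## 6 Construction and statement of results

### 6.1 Construction and parameter setting

The input is a $1$-Lipschitz convex $f:\mathbb R^d\to\mathbb R$, a point $x_0$, a subgradient $p\in\partial f(x_0)$, and $0<\delta\le1/(8d)$. The parameters are:

1. The depth $J=\lceil\log_2d\rceil$.
2. The scales $r_0=\delta/2$, $\ \rho_j=c_0\delta^8d^{-11}r_j$ and $r_{j+1}=\delta\rho_j/2$.
3. The tolerance $\sigma=\delta\rho_J/4$, which is at least $\delta^{C\log2d}$.

**Algorithm 1 (Certificate tree).** Each node $\nu$ holds a point $x_\nu$, a subspace $L_\nu$, and a subgradient $p_\nu\in L_\nu$ at $x_\nu$ of the restriction of $f$ to $x_\nu+L_\nu$.

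1. Let the root hold $(x_0,\mathbb R^d,p)$, and set $X=\emptyset$.
2. For $j=0,\dots,J$ and each node $\nu$ of depth $j$, apply Lemma 5.1 to that restriction with $x_\nu,p_\nu,r_j,\delta,\rho_j$. Create a child $\mu$ for each of the two outputs $(x_\mu,q_\mu,E_\mu,\lambda_\mu)$, as follows.
   - Let $L_\mu=L_\nu\cap E_\mu^\perp$, and write $q_\mu=q'_\mu+p_\mu$ with $q'_\mu\in E_\mu$ and $p_\mu\in L_\mu$.
   - Add to $X$ the points $x_\mu+\rho_je$, where $e$ runs over the vertices of a regular simplex inscribed in the unit sphere of $E_\mu$.
3. Add $x_\ell$ to $X$ for every leaf $\ell$.

At depth $j\le J$ we have $\dim L_\nu=\lceil d/2^j\rceil$. At a leaf $L_\ell=\{0\}$, so the spaces $E_\mu$ along its path form an orthogonal decomposition of $\mathbb R^d$. All points lie in $\mathbb B(x_0,\delta)$.

An *$i$-pruning*, for $i\le J$, keeps the tree down to depth $i$ and a single path to a leaf below each node of depth $i$. Only the points contributed by the retained nodes stay in $X$.

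### 6.2 Statement of main theorems

**Theorem 6.1 (Main).** For all $d\ge1$ and $0<\epsilon\le1/2$,
$$N(d,\epsilon)=\Theta\big(d\log(1+\min\{d,1/\epsilon\})\big).$$
The upper bound is attained by certificates with tolerance at least $(\epsilon/d)^{C\log2d}$. The lower bound holds even if the competing functions in Definition 2.2 are required to be $1$-Lipschitz.

**Theorem 6.2 (General bodies).** Let $\mathcal K\subset\mathbb R^d$ be a convex body, let $F:\mathcal K\to[0,1]$ be convex, and let $0<\epsilon\le1/2$. Then $F$ has an $\epsilon$-certificate with at most $d\log_2d+19d$ points and tolerance at least $(\epsilon/d)^{C\log2d}$.

The hard functions for Theorem 6.1 take values in $[0,1]$ on the ball. So the size in Theorem 6.2 is optimal up to a constant factor when $\epsilon\le1/(2d)$.

### 6.3 Analysis sketch

For the upper bounds, the samples along a path nearly determine the subgradient at its leaf, and these subgradients nearly average to $p$. The minimal extension therefore recovers the given supporting hyperplane.

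**Lemma 6.3 (Tree).** The set $X$ of Algorithm 1 has at most $d\log_2d+19d$ points. For every $v$ with $|v-f|\le\sigma$ on $X$, and every $w$,
$$\tilde f_{\min}(w)\ge f(x_0)+\langle p,w-x_0\rangle-5\delta-(7d\delta+\zeta)|w-x_0|,\tag{4}$$
with $\zeta=0$. For each $i\le J$, some $i$-pruning has at most $di+14d$ points and satisfies (4) with $\zeta=\frac32\,2^{-i/2}$.

For the lower bound, let $m=4^R$ with $R\ge2$ an integer, let $a$ be a positive even integer, and let $n=ma$. The hard function is a multiple of the Lovász extension of
$$H(S)=\min\{|S|/a,\,1\}-|S|^2/n^2.$$
The second differences of $H$ are at most $-2/n^2$, and coordinate $\pi(j)$ of $\nabla_\pi H$ is
$$\frac{\mathbf 1[j\le a]}a-\frac{2j-1}{n^2}.\tag{5}$$
Since $H\ge0$ and $H([n])=0$, summation by parts gives $\hat H\ge0=\hat H(0)$.

Given a finite $X\subset\mathbb R^n$, let $W$ be the family of set functions $G$ satisfying:

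- $G(\emptyset)=0$, and $\hat G=0$ on $X$;
- all first differences are at most $1/n$ in absolute value;
- all second differences are at most $2/n^2$ in absolute value.

The family $W$ is compact, convex and symmetric. For $G\in W$, the function $H+G$ is submodular, and the samples cannot distinguish its extension from $\hat H$. Put
$$\Phi_\pi(y)=\max_{G\in W}\langle\nabla_\pi G,y\rangle,\qquad\kappa=\frac1{100m^4}.$$
Call $\pi$ *rigid* if $\mathbb E\,\Phi_\pi(\xi)<\kappa$ for uniform $\xi\in\{\pm1\}^n$. Informally, the samples nearly determine the gradient for a rigid ordering.

By (5), the positive part of a gradient lies in the block $\pi[a]$. A certificate needs rigid orderings with many disjoint blocks, and we show that this costs $\Omega(n)$ samples at each of $R$ scales.

**Lemma 6.4 (Rigid orderings).** If $|X|\le nR/5000$, then there is $I\subset[n]$ with $|I|\le n/8$ such that every rigid $\pi$ has $|\pi[a]\cap I|\ge a/2$.

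**Lemma 6.5 (Hidden valley).** Let $a\ge Cm^9$. The function $F=\frac{\sqrt a}2\hat H$ is convex and $1$-Lipschitz, with minimum $0$. If $|X|\le nR/5000$, then some $1$-Lipschitz convex $F'$ equals $F$ on $X$ and satisfies
$$\min_{\mathbb B}F'\le-\frac1{3200\,m^{9/2}}.$$

### 6.4 Proof of main theorems

*Proof of Theorem 6.2.* By John's theorem, assume $\mathbb B\subset\mathcal K\subset d\mathbb B$. Put $F^*=\inf F$ and $\theta=\epsilon/4$, and let $x_0$ minimize $F$ on $(1-\theta)\mathcal K$.

By the optimality condition, some affine function $A$ supporting $F$ at $x_0$ is at least $F(x_0)\ge F^*$ on $(1-\theta)\mathcal K$. Also $A(0)\le F(0)\le F^*+1$. Since $A((1-\theta)w)=(1-\theta)A(w)+\theta A(0)$, we obtain
$$A(w)\ge F^*-\frac\theta{1-\theta}\ge F^*-\epsilon/3\qquad\text{for all }w\in\mathcal K.\tag{6}$$

The ball $\mathbb B(x_0,\theta)$ lies in $\mathcal K$, so the subgradients of $F$ on $\mathbb B(x_0,\theta/2)$ have norm at most $2/\theta$. Let $f$ be $\theta/2$ times the supremum of the affine functions supporting $F$ at points of this smaller ball. Then $f$ is convex and $1$-Lipschitz on $\mathbb R^d$, and it equals $\theta F/2$ on the smaller ball.

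Apply Lemma 6.3 with $p=\frac\theta2\nabla A$ and $\delta=\epsilon^2/(400d^2)$. The set $X$ lies in the smaller ball. Scaling back by $2/\theta$ and using $|w-x_0|\le2d$, the minimal extension for $F$ is at least
$$A(w)-\frac8\epsilon(5+14d^2)\delta\ge A(w)-\epsilon/2$$
on $\mathcal K$. Together with (6), this gives a certificate with tolerance $2\sigma/\theta$. ∎

*Proof of Theorem 6.1.* For the upper bound, extend $F$ to a $1$-Lipschitz convex function on $\mathbb R^d$ by $f(x)=\min_{y\in\mathbb B}\{F(y)+|x-y|\}$. Choose $x_0$ and $A$ as above. Inequality (6) still holds, because $F(0)\le F^*+1$.

Apply Lemma 6.3 with $p=\nabla A$ and $\delta=\epsilon/(60d)$, so that $X\subset\mathbb B$. Let $i=\lceil2\log_2(9/\epsilon)\rceil$. Use an $i$-pruning if $i\le J$, and the full tree otherwise. On $\mathbb B$, the error terms in (4) total at most $19d\delta+\epsilon/3\le2\epsilon/3$. Together with (6), this gives a certificate with $O(d\,(1+\min\{i,J\}))$ points.

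For the lower bound, first take $F=0$. If $|X|<d$, then a linear function of unit slope vanishes on $X$, and its minimum on $\mathbb B$ is $-1$. So $N(d,\epsilon)\ge d$, and we may assume that $M=\min\{d,1/\epsilon\}$ exceeds a large constant.

Let $m=4^R$ be the largest power of four with $m^{11}\le M$, and let $a=2\lfloor d/(2m)\rfloor$. Then
$$a\ge Cm^9,\qquad d/2\le n\le d,\qquad\frac1{3200m^{9/2}}>\epsilon.$$
Apply Lemma 6.5 to the projection of a proposed certificate onto the first $n$ coordinates, and regard $F,F'$ as functions on $\mathbb R^d$. This gives $N(d,\epsilon)>nR/5000=\Omega(d\log M)$. ∎

## 7 Analysis and proof of main lemmas

### 7.1 Proof of Lemma 6.3

**Part 1: size.** Write $n_j=\lceil d/2^j\rceil$. For $j<J$, the nodes of depth $j+1$ contribute at most
$$2^{j+1}(\lfloor n_j/2\rfloor+1)\le d+3\cdot2^j$$
points. Each of the $2^{J+1}$ leaves contributes three. The total is at most $dJ+9\cdot2^J\le d\log_2d+19d$.

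In an $i$-pruning, each path below depth $i$ contributes at most $2n_i+1$ points. The total is then at most $di+3\cdot2^i+2^i(2n_i+1)\le di+14d$.

**Part 2: the slope at a leaf.** For a node $\nu$, let $s_\nu=p_\nu+\sum_\mu q'_\mu$. The sum runs over the non-root nodes on the path to $\nu$, including $\nu$.

Fix a retained leaf $\ell$ and $h\in P_{x_\ell}$. For all $y\in X$,
$$\langle h,y-x_\ell\rangle\le f(y)-f(x_\ell)+4\sigma.$$
Let $\mu$ be the node of depth $j+1$ on the path to $\ell$. Then $|x_\mu-x_\ell|\le2r_{j+1}=\delta\rho_j$ and $4\sigma\le\delta\rho_j$. Substitute $y=x_\mu+\rho_je$, use property 2 of Lemma 5.1, and divide by $\rho_j$. For every vertex $e$ of the simplex, this gives
$$\langle h-q'_\mu,e\rangle\le\delta(|h|+3).$$

The simplex has inradius $1/\dim E_\mu$. So the projection of $h$ onto $E_\mu$ is within $(\dim E_\mu)\,\delta(|h|+3)$ of $q'_\mu$. Summing along the path, and using $p_\ell=0$,
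$$|h-s_\ell|\le d\delta(|h|+3).$$

A true subgradient of $f$ at $x_\ell$ lies in $P_{x_\ell}$ and has norm at most one. Since $d\delta\le1/8$, it follows that $|s_\ell|\le3/2$. The same inequality then gives $|h|\le3$ and $|h-s_\ell|\le6d\delta$ for every $h\in P_{x_\ell}$. As $|x_\ell-x_0|\le\delta$ and $2\sigma\le\delta$, we conclude that
$$\tilde f_{\min}(w)\ge f(x_0)+\langle s_\ell,w-x_0\rangle-5\delta-6d\delta|w-x_0|.\tag{7}$$

**Part 3: averaging.** If $\mu$ is a child of $\nu$, then $s_\mu-s_\nu=q_\mu-p_\nu$. Walk down from the root, choosing each child $\mu$ with probability $\lambda_\mu$. Property 1 of Lemma 5.1 gives
$$|\mathbb Es_\ell-p|\le(J+1)\delta\le d\delta.$$
Averaging (7) proves (4) for the full tree.

For a pruning, note that the walk is uniform on the nodes of depth $i$. Continue it independently from each of these $2^i$ nodes, and let $\bar s$ be the average of the resulting vectors $s_\ell$. Then $\mathbb E\bar s=\mathbb Es_\ell$ and $\mathbb E|\bar s-\mathbb E\bar s|^2\le\frac94\,2^{-i}$. Some outcome therefore has $|\bar s-p|\le d\delta+\frac32\,2^{-i/2}$. Keep its paths and average (7) over their leaves. ∎

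### 7.2 Proof of Lemma 6.4

**Step 1: separated orderings at every scale.** Suppose that no such $I$ exists. Then we can successively choose rigid orderings $\pi_1,\dots,\pi_{m/4}$ and disjoint sets $B_t\subset\pi_t[a]$ of size $a/2$. Indeed, the union of the sets chosen so far has size at most $n/8$, so some rigid $\pi$ has more than $a/2$ elements of $\pi[a]$ outside it.

Consider the $R$ scales $k\in\{a,4a,\dots,n/4\}$. Say that $t\ne t'$ *conflict* at scale $k$ if $|\pi_t[3k]\cap B_{t'}|>a/4$, or if this holds with $t,t'$ exchanged.

The set $\pi_t[3k]$ contains more than $a/4$ elements of fewer than $12k/a$ of the sets $B_{t'}$, and one of these is $B_t$. So the conflict graph has average degree at most $24k/a-2$. By Turán's theorem, it has an independent set $T_k$ with
$$|T_k|\ge\frac{m/4}{24k/a}=\frac n{96k}.$$

For $t\in T_k$, put $A_{k,t}=\pi_t[3k]\setminus\pi_t[2k]$. Introduce a variable $z_{k,t,i}$ for each $i\in A_{k,t}$. The number of variables is
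$$D=\sum_kk|T_k|\ge nR/96.$$

**Step 2: a family of perturbations.** Let $\psi(y)=6y^5-15y^4+10y^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. It is twice continuously differentiable, with $0\le\psi\le1$, $|\psi'|\le2$ and $|\psi''|\le7$. The function
$$\chi_k(y)=\psi(y/k-1)-\psi(y/k-3)$$
vanishes outside $(k,4k)$ and equals one on $[2k,3k]$.

With $\gamma=1/(25m^3n)$, define
$$G_z(S)=\gamma\sum_k\sum_{t\in T_k}\chi_k(|S|)\ \psi\!\left(\frac{4|S\cap B_t|}a-1\right)\sum_{i\in S\cap A_{k,t}}z_{k,t,i}.$$

Let $z\in[-1,1]^D$. To bound the differences of $G_z$, replace the indicator vector of $S$ by a point of $[0,1]^n$ and bound partial derivatives.

In each term, the product of the two cutoffs has first partial derivatives at most $10/a$ and second partial derivatives at most $151/a^2$, in absolute value. The linear factor is bounded by $n$, and its partial derivatives by $1$. So each term has first partial derivatives bounded by $11m$, and second partial derivatives bounded by $171m^2/n$.

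At any point only one scale contributes, with at most $m/4$ terms. The first and second differences of $G_z$ are therefore bounded by
$$3m^2\gamma\le1/n\qquad\text{and}\qquad43m^3\gamma/n\le2/n^2.$$

Let $V=\{z\in\mathbb R^D:\hat G_z=0\text{ on }X\}$ and $U=V\cap[-1,1]^D$. We have shown that $G_z\in W$ for all $z\in U$. Moreover, $V$ is a subspace of codimension at most $|X|\le D/50$.

**Step 3: comparison with rigidity.** Fix $t\in T_k$, and let $S=\pi_t[j]$ with $2k\le j\le3k$. In $G_z(S)$, the terms of the other scales vanish. The other terms of scale $k$ vanish because $T_k$ has no conflicts. Both cutoffs in the term $(k,t)$ equal one. Hence
$$(\nabla_{\pi_t}G_z)_i=\gamma z_{k,t,i}\qquad\text{for }i\in A_{k,t}.$$

The function $\Phi_{\pi_t}$ is convex. By Jensen's inequality, replacing the signs outside $A_{k,t}$ by zero can only decrease its expectation. Since $\pi_t$ is rigid,
$$\mathbb E\max_{z\in U}\sum_{i\in A_{k,t}}z_{k,t,i}\,\xi_i\le\frac{\mathbb E\,\Phi_{\pi_t}(\xi)}\gamma<\frac\kappa\gamma=\frac a4\le\frac k4.$$

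Sum over all pairs $(k,t)$, using independent signs for different pairs. A maximum of sums is at most the sum of the maxima, so $\mathbb E\max_{z\in U}\langle z,\xi'\rangle<D/4$ for uniform $\xi'\in\{\pm1\}^D$. This contradicts Lemma 2.4. ∎

### 7.3 Proof of Lemma 6.5

By (5) and $m\ge16$, every $G\in W$ and every $\pi$ satisfy
$$|\nabla_\pi(H+G)|\le a^{-1/2}+3n^{-1/2}\le2a^{-1/2}.\tag{8}$$
Taking $G=0$ and using Theorem 2.3 shows that $F$ is convex and $1$-Lipschitz. We may assume that $X$ is nonempty. For each $x\in X$, fix an ordering $\pi_x$ that lists its coordinates in non-increasing order.

**Step 1: a random direction.** We claim that some $\xi\in\{\pm1\}^n$ satisfies, for all $x\in X$,
$$\langle\nabla_{\pi_x}H,\xi\rangle\le\kappa/8,\qquad\Phi_{\pi_x}(\xi)\ge\mathbb E\,\Phi_{\pi_x}-\kappa/8.\tag{9}$$

By (8) and Hoeffding's inequality, the first condition fails for a given $x$ with probability at most $\exp(-\kappa^2a/512)$. Changing one sign changes $\Phi_{\pi_x}$ by at most $2/n$. By McDiarmid's inequality, the second condition fails with probability at most $\exp(-\kappa^2n/128)$.

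Since $n\ge Cm^{10}$, we have $\kappa^2a=10^{-4}n/m^9\ge10^{-4}n^{1/10}$, while $|X|\le n\log n$. For large $C$, a union bound proves the claim.

**Step 2: slopes that all decrease in one direction.** Let $I$ be the set from Lemma 6.4, and put $w=\xi-\kappa\mathbf 1_I$. By (5) and $|I|\le n/8$, every ordering satisfies
$$\langle\nabla_\pi H,\mathbf 1_I\rangle\ge\frac{|\pi[a]\cap I|}a-\frac14.\tag{10}$$
For each $x\in X$ we choose $G_x\in W$ and put $s_x=\nabla_{\pi_x}(H+G_x)$.

*Case (a): $\pi_x$ is rigid.* Take $G_x=0$. The right side of (10) is at least $1/4$, so
$$\langle s_x,w\rangle\le\frac\kappa8-\frac\kappa4=-\frac\kappa8.$$

*Case (b): $\pi_x$ is not rigid.* By (9) and the symmetry of $W$, some $G_x\in W$ has $\langle\nabla_{\pi_x}G_x,\xi\rangle\le-7\kappa/8$. The bound on first differences gives $|\langle\nabla_{\pi_x}G_x,\mathbf 1_I\rangle|\le1/8$. Hence
$$\langle s_x,w\rangle\le\frac\kappa8+\frac\kappa4-\frac{7\kappa}8+\frac\kappa8\le-\frac\kappa8.$$

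**Step 3: the valley.** Define
$$F'(y)=\frac{\sqrt a}2\max_{x\in X}\langle s_x,y\rangle.$$
It is convex, and $1$-Lipschitz by (8). For $x,y\in X$, Theorem 2.3 applied to $H+G_x$ gives
$$\langle s_x,y\rangle\le\hat H(y)+\hat G_x(y)=\hat H(y),$$
with equality when $x=y$. Thus $F'=F$ on $X$. Finally, $w/(2\sqrt n)\in\mathbb B$, and
$$F'\!\left(\frac w{2\sqrt n}\right)\le-\frac\kappa{32\sqrt m}=-\frac1{3200\,m^{9/2}}.$$
∎
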